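# Lower Bounds for Prize-Collecting Forest Problems with Non-Uniform Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagarajan, Sharma, and Williamson introduced a prize-collecting forest problem in which every cut has an integer requirement of at most $K$, and the multiset of violated cuts is charged a decomposable submodular penalty. They gave an $O(\log K)$-approximation algorithm that buys edges repeatedly, and asked whether bounds on the number of copies can be respected. We show that the answer depends on the requirement function. Suppose that one pair of vertices requires $K$ paths, all other pairs require one, the penalty is linear, and each edge may be bought once. Then their linear program has integrality gap $\Omega(n/\log n)$ and $\Omega(\sqrt{K/\log K})$ on $n$-vertex multigraphs, while the gap is $O(n)$ on every instance. For such instances with $q$ penalized pairs and a zero-cost spanning tree, the approximation threshold is exactly $2q$ under the Unique Games Conjecture. In contrast, for requirements given by vertex pairs we obtain a factor of 4.53 if the edge bounds may be doubled. For uniform requirements we obtain 2.55 within the bounds. We also show that the $O(\log K)$ guarantee, which is proved for uniform requirements, does not extend to arbitrary or weakly supermodular ones, even with unlimited copies.

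## 1 Introduction

A prize-collecting network design problem lets the designer leave requirements unmet at a price. For connectivity one, threshold rounding of a linear program goes back to Bienstock, Goemans, Simchi-Levi, and Williamson [3]. Hajiaghayi and Jain [9] use it to approximate prize-collecting Steiner forest within $1/(1-e^{-1/2})\approx 2.54$. Sharma, Swamy, and Williamson [25] obtain the same factor when the penalty is a submodular function of the family of violated cuts. Könemann et al. [15] show that the Steiner forest relaxation with penalties has integrality gap at least $9/4$. Ahmadi et al. [1] nevertheless give a 2-approximation algorithm for that problem.

Nagarajan, Sharma, and Williamson [22] (NSW for short) carry these problems to higher connectivity. Their first problem charges each vertex pair for its missing paths. Hajiaghayi, Khandekar, Kortsarz, and Nutov [10] extend its 2.54-approximation to monotone submodular functions of the numbers of missing paths. Their second problem, PCF-$\mathbb Z$, has an arbitrary requirement function $f$ on cuts and a penalty on the multiset of violated cuts. For it, NSW give an LP-based $O(\log K)$-approximation algorithm, where $K=\max_S f(S)$. The algorithm may buy many copies of an edge, and NSW ask whether this can be avoided. The largest lower bound we know of on the integrality gap of their relaxation is the $9/4$ inherited from [15].

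In this paper, we determine how far the result for PCF-$\mathbb Z$ can be improved. NSW analyze the case in which all cuts have requirement $K$. They reduce general $f$ to this case by shifting the penalty function, and remark that the shift preserves their assumptions. We show that it does not. Their analysis of the uniform case is unaffected, but the non-uniform problem turns out to be much harder.

Our main results concern instances that are only slightly non-uniform. Cuts separating two given vertices require $K$ edges, and all other cuts require one. Each of $q$ given pairs pays in proportion to the largest violation of a cut that separates it. Each edge can be bought once, and the zero-cost edges connect the graph. We prove an integrality gap of $\Omega(n/\log n)$ for these instances, which is within a logarithmic factor of the largest gap possible for PCF-$\mathbb Z$. We also prove that a simple $2q$-approximation algorithm is optimal for every fixed $q$, assuming the Unique Games Conjecture [13]. (A proof of the conjecture has recently appeared in a preprint [23].)

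We then show that the lower bounds disappear if either the requirements are uniform or the edge bounds may be doubled. The table summarizes the results.

| Requirement function | Edge bounds respected | Extra copies allowed |
|---|---|---|
| uniform | factor 2.55 | factor 2.55 |
| given by vertex pairs | gap $\Omega(n/\log n)$ | factor 4.53 with doubled bounds |
| weakly supermodular, or arbitrary with $K=2$ | gap $\Theta(n)$ | gap $\Theta(n)$ with unlimited copies |

The main lower bounds come from simulating a directed problem. We use the fact that minimum $s$-$t$ cuts are the closed sets of a residual digraph (Picard and Queyranne [24]). Kumar, Nan, and Swamy [17] use a single $s$-$t$ pair in a similar spirit to prove APX-hardness of relative network design. We also use the padding technique of Kortsarz, Krauthgamer, and Lee [16], as developed for rooted directed connectivity by Cheriyan et al. [4] and Liao et al. [19].

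The closest earlier hardness result is that of Liao et al., who prove $\Omega(|T|/\log|T|)$ hardness for the directed problem with terminal set $T$. We recall that Manurangsi later sharpened this to $\Omega(|T|)$, and we claim no priority for the directed step of our Unique Games reduction. Our algorithms follow the rounding scheme of [22, 10], with Jain's algorithm [11] as a subroutine.

Section 2 defines the problem and treats arbitrary and weakly supermodular requirements. Section 3 proves the main lower bounds, and Section 4 proves the upper bounds. Section 5 lists open problems.

## 2 The prize-collecting forest problem with non-uniform requirements

### 2.1 The problem and its linear program

The input is an undirected multigraph $G=(V,E)$ on $n$ vertices, with costs $c_e\ge 0$ and bounds $a_e\in\mathbb Z_{>0}\cup\{\infty\}$. There is a requirement function $f:2^V\to\{0,\dots,K\}$ with $f(\emptyset)=f(V)=0$. A set *separates* two vertices if it contains exactly one of them. We call $f$

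- *uniform* if $f(S)=K$ for every nonempty proper subset $S$;
- *pairwise* if there are integers $r(s,t)\ge0$ such that $f(S)$ is the largest $r(s,t)$ over pairs separated by $S$;
- *weakly supermodular* if, for all $S,T$,
$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}.$$

Each class contains the previous one.

For $x\in\mathbb R^E_{\ge0}$, the *violation* of $S$ is $\nu_x(S)=\max\{0,f(S)-x(\delta(S))\}$. We regard a multiset of subsets as a vector $\nu\in\{0,\dots,K\}^{2^V}$, and it carries a penalty $\bar\pi(\nu)$. PCF-$\mathbb Z$ asks for an integer vector $0\le x\le a$ minimizing $c\cdot x+\bar\pi(\nu_x)$. We write $\mathsf{OPT}$ for the minimum.

The relaxation of NSW, with the edge bounds added, is

$$\text{Min}\quad c\cdot x+\sum_{\nu}\bar\pi(\nu)z(\nu)\qquad\text{subject to}\tag{LP}$$
$$x(\delta(S))+\sum_\nu \nu(S)z(\nu)\ge f(S)\quad\forall S\subseteq V;\qquad \sum_\nu z(\nu)\le1;\qquad 0\le x\le a;\qquad z\ge0.$$

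Its value is $\mathsf{LP}$, and the integrality gap is $\mathsf{OPT}/\mathsf{LP}$.

### 2.2 Assumptions on the penalty function

Throughout, the penalty satisfies the three assumptions of NSW. We index its components by the number of violations, so our $\varphi_j$ is their $\pi_{K-j+1}$.

1. **Decomposability.** We have $\bar\pi(\nu)=\sum_{j=1}^K\varphi_j(\{S:\nu(S)\ge j\})$. Each $\varphi_j$ satisfies the conditions of [25]: it is monotone and submodular on families of sets, $\varphi_j(\emptyset)=0$, and
   - $\varphi_j(\{S,T,S\cup T\})=\varphi_j(\{S,T\})$ (the *union property*);
   - $\varphi_j(\{S,V\setminus S\})=\varphi_j(\{S\})$;
   - $\varphi_j(\{S\})=0$ whenever $f(S)=0$.
2. **Monotonicity.** $\varphi_1\le\varphi_2\le\dots\le\varphi_K$.
3. **Cross-submodularity.** For $i>j$, $\varphi_i(\mathcal A)+\varphi_j(\mathcal B)\ge\varphi_i(\mathcal A\cap\mathcal B)+\varphi_j(\mathcal A\cup\mathcal B)$.

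**Backbone instances.** A *backbone instance* has two special vertices $s$ and $t$. Sets separating them have requirement $K$, and all other nonempty proper subsets have requirement 1. Thus $f$ is pairwise. All bounds $a_e$ equal 1, and the zero-cost edges connect $V$. There are $q$ *penalized pairs* with weights $w_1,\dots,w_q\ge0$, and
$$\bar\pi(\nu)=\sum_{i=1}^q w_i\cdot\max\{\nu(S): S\text{ separates pair }i\}.$$
Here every $\varphi_j(\mathcal A)$ is the total weight of the pairs separated by some member of $\mathcal A$. This is a coverage function, and a pair separated by $S\cup T$ is separated by $S$ or by $T$. Properties 1–3 follow. If $f$ were uniform, this would be the linear penalty of NSW's first problem.

### 2.3 Requirements cannot be made uniform

**Theorem 1.** *Let all bounds be infinite.*

*(a) There are instances with $K=2$ and integrality gap at least $n/4$. There are also such instances with $f$ weakly supermodular and $K=n-1$.*

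*(b) In both cases, a randomized algorithm that learns $f$ only through polynomially many value queries has ratio $\Omega(n/\log n)$.*

*(c) For $K=2$ the problem is NP-hard to approximate within any constant, even if the sets of requirement 2 are listed and all other nonempty proper subsets have requirement 1.*

*Proof.* Let $\mathcal F$ be a nonempty family of nonempty subsets of a set $W$, and let $V=W\cup\{s,t\}$. Join each $w\in W$ to $t$ by an edge of cost 1, and join $s$ to $t$ by an edge of cost $|W|$. Let $\varphi_1=0$. For $j\ge2$, let $\varphi_j(\mathcal A)=|W|$ if a member of $\mathcal A$ separates $s$ and $t$, and $0$ otherwise.

The function $f$ is symmetric. For $X\subseteq W$, set $f(X\cup\{s\})=2$ if $X\in\mathcal F$, and $1$ otherwise. For nonempty $X\subseteq W$, set $f(X)=1$ in the first version and $f(X)=|W|+2-|X|$ in the second. Properties 1–3 hold in both.

We check that the second version is weakly supermodular. By symmetry we may assume $t\notin S\cup T$. Disjoint or nested sets satisfy one alternative with equality, so suppose that $S\cap T$, $S\setminus T$, and $T\setminus S$ are nonempty.

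- If $s$ is in neither set, the first alternative holds with equality.
- If $s$ is in both, then $f(S\setminus T),f(T\setminus S)\ge2\ge f(S),f(T)$.
- If $s$ is in $T$ only, then $f(S\cap T)\ge f(S)+1$ and $f(S\cup T)\ge f(T)-1$.

In either version, a solution without the edge $st$ avoids the penalty exactly when the vertices $w$ whose edges it buys meet every member of $\mathcal F$. Hence $\mathsf{OPT}$ is the minimum size of a hitting set for $\mathcal F$. Part (c) follows from the hardness of set cover [5].

For (a), let $|W|=2k$ and let $\mathcal F$ consist of all $k$-subsets. Then $\mathsf{OPT}=k+1=n/2$. Put $x_{wt}=1/k$ for all $w\in W$. Put $z(\nu)=1$ for the vector $\nu$ that is 1 on sets separating $s$ and $t$, and $K$ elsewhere. This is feasible and $\bar\pi(\nu)=0$, so $\mathsf{LP}\le2$.

For (b), let $|W|=2k$, suppose the algorithm makes $p$ queries, and let $\ell=\lceil\log_2(p+1)\rceil+1$. Choose a random $\ell$-subset $T$ of $W$. Let $\mathcal F$ consist of the sets of size at least $k$ that meet $T$, so that $\mathsf{OPT}\le\ell$. Any fixed set of size at least $k$ misses $T$ with probability at most $2^{-\ell}$.

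Fix the algorithm's random bits, and answer its queries as if all sets of size at least $k$ were in $\mathcal F$. Each answer is wrong with probability at most $2^{-\ell}$. The resulting output has value at most $k$ only if it selects at most $k$ vertices of $W$ and the others miss $T$. This also has probability at most $2^{-\ell}$. So with probability at least $1/2$ the algorithm pays more than $k$. ∎

The first version shows where the reduction to uniform requirements fails. Take $X,X'\notin\mathcal F$ with $X\cup X'\in\mathcal F$. After all requirements are raised to 2 and the penalty is shifted, violating both $X\cup\{s\}$ and $X'\cup\{s\}$ twice is free. Violating their union twice is not. So the shifted penalty lacks the union property.

One could instead impose properties 1–3 on the shifted penalty. That is the uniform case, which we treat in Section 4.

## 3 Lower bounds with one copy of each edge

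### 3.1 Results and idea of the construction

Theorem 1 encodes a set system in $f$. In a backbone instance $f$ carries almost no information, so the difficulty must come from the graph.

**Theorem 2.** *There is an infinite family of backbone instances, with costs in $\{0,1\}$, whose integrality gap is both $\Omega(n/\log n)$ and $\Omega(\sqrt{K/\log K})$.*

**Theorem 3.** *Consider backbone instances with $q$ penalized pairs and $K$ given in unary.*

*(a) There is a $2q$-approximation algorithm.*

*(b) Assuming the Unique Games Conjecture, for every fixed $q\ge1$ and $\varepsilon>0$ it is NP-hard to approximate within $2q-\varepsilon$.*

*(c) If $q$ is part of the input, there is no $2^{\log^{1-\varepsilon}n}$-approximation algorithm for any fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

The idea is that the requirement between $s$ and $t$ saturates the zero-cost edges. A saturated edge can then carry additional flow in only one direction, so it behaves like an arc. Each penalized pair imposes two directed connectivity constraints, one for each way of placing its vertices on the two sides of an $s$-$t$ cut. Padding lets each constraint use its own subset of the arcs.

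We pass through the following *simultaneous paths problem*, a variant of a problem studied by Kakimura et al. [12]. We are given a digraph $H$ without isolated vertices, a source $s$ with no entering arcs, and a sink $d$. The arcs are divided into *paid* arcs $P$ and *free* arcs $B$. There are $Q$ *requests* $B_1,\dots,B_Q\subseteq B$.

A set $U\subseteq P$ *serves* request $i$ if $B_i\cup U$ contains an $s$-$d$ path. The goal is a smallest $U$ serving all requests, and we assume that $P$ does so. A vector $y\in[0,1]^P$ is a *fractional solution* if, for every $i$, there is a unit $s$-$d$ flow in $B_i\cup P$ with at most $y_b$ on each paid arc $b$.

### 3.2 The reduction

**Lemma 1.** *From a simultaneous paths instance with $Q=2q$ requests, one can construct in polynomial time a backbone instance with $q$ penalized pairs and costs in $\{0,1\}$ such that:*

- *the two optima are equal;*
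- *$\mathsf{LP}\le\sum_b y_b$ for every fractional solution $y$;*
- *$n=O(|P|+|B|+Q)$ and $K=O(|P|+Q|B|+Q)$.*

*Proof.* We first build a digraph $D$, in which parallel arcs are allowed. Its vertices are those of $H$, two vertices $b^-,b^+$ for each arc $b$ of $H$, and terminals $v_1,\dots,v_Q$. Its arc set $A$ consists of:

1. $(w,b^-)$ and $(b^+,w')$ for every arc $b=(w,w')$ of $H$;
2. $(d,v_i)$ for every $i$;
3. $(s,b^-)$ and $(b^-,b^+)$ for every $b\in B$;
4. for every $b\in B$ and every $i$, the arc $(b^-,v_i)$ if $b\in B_i$, and the arc $(b^+,v_i)$ otherwise.

For each $b\in P$ we also introduce an undirected *link* $\{b^-,b^+\}$. Let $\mathrm{out}(X)$ be the number of arcs of $A$ leaving $X$, and regard $y$ as a vector on the links.

*Claim 1.* If $y$ is a fractional solution, $s\in X$, and $v_i\notin X$, then $2\,\mathrm{out}(X)+y(\delta(X))\ge2|B|+1$.

*Proof.* Give the arcs capacity 2 and the links capacity $y$. For each $b\in B_i$ send two units along $s,b^-,v_i$. For each $b\in B\setminus B_i$ send two units along $s,b^-,b^+,v_i$. These paths use arcs of types 3 and 4, and they are arc-disjoint.

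Now copy the unit flow of request $i$ into $D$ and extend it by $(d,v_i)$. We may take this flow to be acyclic. It uses links, arcs of types 1 and 2, and arcs $(b^-,b^+)$ with $b\in B_i$, none of which has been used. We obtain an $s$-$v_i$ flow of value $2|B|+1$, which proves the claim.

*Claim 2.* If $U$ does not serve request $i$, there is a set $X$ containing $s$ and exactly the terminals other than $v_i$, such that $\mathrm{out}(X)=|B|$ and no link of $U$ crosses $X$.

*Proof.* Let $R$ be the set of vertices of $H$ reachable from $s$ in $B_i\cup U$, so $d\notin R$. Let $X$ consist of

- $R$ and the terminals other than $v_i$;
- each $b^-$ such that the tail of $b$ is in $R$ or $b\in B\setminus B_i$;
- each $b^+$ such that the tail of $b$ is in $R$ and $b\in B_i\cup U$.

No arc of type 1 or 2 leaves $X$, and neither does an arc into a terminal other than $v_i$. For $b\in U$, the vertices $b^-$ and $b^+$ are on the same side.

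For each $b\in B$, three arcs remain: two of type 3, and one into $v_i$. Exactly one of them leaves $X$. If $b\notin B_i$, it is $(b^-,b^+)$. If $b\in B_i$ and its tail is in $R$, it is $(b^-,v_i)$. Otherwise it is $(s,b^-)$. This proves the claim.

We now define $G$. Its vertices are those of $D$ and a new vertex $t$. Each link is an edge of cost 1. Each arc $(w,w')\in A$ is replaced by three new zero-cost edges
$$\{s,w'\},\qquad\{w',w\},\qquad\{w,t\}.$$
Let $s\in X$ and $t\notin X$. All three edges cross $X$ if $w\in X$ and $w'\notin X$. In every other case exactly one does. So if $x$ equals 1 on the zero-cost edges and $y$ on the links, then
$$x(\delta(X))=|A|+2\,\mathrm{out}(X)+y(\delta(X)).\tag{1}$$
The zero-cost edges connect $G$, since every vertex lies on one of these three-edge walks from $s$ to $t$.

Set $K=|A|+2|B|+1$. The penalized pairs are $\{v_{2j-1},v_{2j}\}$ for $j=1,\dots,q$, each with weight $|P|$. The bounds on $n$ and $K$ follow by counting.

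Let $y$ be a fractional solution and let $X\ni s$ separate a penalized pair. If $t\in X$, the requirement 1 is met by zero-cost edges. If $t\notin X$, then $x(\delta(X))\ge K$ by (1) and Claim 1, because $X$ misses a terminal.

Let $\nu$ be 0 on sets separating a penalized pair and $K$ elsewhere. Then $\bar\pi(\nu)=0$, and $x$ together with $z(\nu)=1$ is feasible for (LP). Hence $\mathsf{LP}\le\sum_by_b$. When $y$ is integral, $x$ is an integer solution with no penalty. So $\mathsf{OPT}$ is at most the simultaneous paths optimum.

Conversely, take an integer solution and let $U$ be its set of links. If $U$ serves all requests, the solution costs at least the simultaneous paths optimum. Otherwise, (1) and Claim 2 give a set that separates $s$ from $t$, separates a penalized pair, and is crossed by at most $K-1$ bought edges. The penalty is then at least $|P|$, which is again at least that optimum. ∎

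### 3.3 Proof of Theorem 2

Each request adds only one vertex in Lemma 1. We therefore want a sparse digraph in which many nearly independent requests can be obtained by switching arcs off. We use the hitting property of walks in expanders, an idea due to Ajtai, Komlós, and Szemerédi [2].

There is a constant $\Delta$ such that, for infinitely many $N$, there are permutations $g_1,\dots,g_\Delta$ of $[N]$ whose average permutation matrix $\Gamma$ satisfies $\|\Gamma-J\|\le1/8$. Here $J$ has all entries $1/N$, and the norm is the spectral norm. The non-bipartite Ramanujan Cayley graphs of degree 258 are an example [20].

Let $L=2\lceil\log_2N\rceil\ge4$. The paid arcs of $H$ are vertex-disjoint arcs $p(\ell,k)$, for layers $\ell\in[L]$ and positions $k\in[N]$. The free arcs go

- from $s$ to the tail of each $p(1,k)$;
- from the head of each $p(L,k)$ to $d$;
- from the head of $p(\ell,k)$ to the tail of $p(\ell+1,g_j(k))$, for all $\ell<L$, all $k$, and each *color* $j\in[\Delta]$.

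A word $\omega\in[\Delta]^{L-1}$ defines a request. It contains the arcs at $s$ and $d$, and the arcs of color $\omega_\ell$ between layers $\ell$ and $\ell+1$. Every such request has exactly $N$ paths from $s$ to $d$, and they partition the paid arcs. So $y\equiv1/N$ is a fractional solution of cost $L$, whichever words we choose.

**Lemma 2.** *A fixed set $U\subseteq P$ with $|U|\le NL/64$ serves the request of a uniformly random word with probability at most $2^{-L/2}$.*

*Proof.* Let $\Pi_\ell$ be the coordinate projection onto $\{k:p(\ell,k)\in U\}$, and let $\mu_\ell N$ be the size of this set. At most $L/8$ layers have $\mu_\ell>1/8$. So at least $L-1-L/4\ge L/2$ indices $\ell$ have both $\mu_\ell\le1/8$ and $\mu_{\ell+1}\le1/8$. For these indices,
$$\|\Pi_{\ell+1}\Gamma\Pi_\ell\|\le\|\Pi_{\ell+1}J\Pi_\ell\|+\tfrac18=\sqrt{\mu_\ell\mu_{\ell+1}}+\tfrac18\le\tfrac14.$$
For the other indices the norm is at most 1. The expected number of paths of the request whose paid arcs all lie in $U$ is
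$$\mathbf 1^{\mathsf T}(\Pi_L\Gamma\Pi_{L-1})\cdots(\Pi_2\Gamma\Pi_1)\mathbf 1\le N\cdot4^{-L/2}\le2^{-L/2}.\qquad∎$$

Choose $Q=2N+2$ independent random words. The probability that some $U$ of size at most $NL/64$ serves all of them is at most $2^{NL}\cdot2^{-L(N+1)}<1$. Fix words for which no such $U$ exists, and apply Lemma 1. Then $\mathsf{OPT}>NL/64$ and $\mathsf{LP}\le L$, so the gap exceeds $N/64$.

Since $|P|+|B|=O(N\log N)$, we have $n=O(N\log N)$ and $K=O(N^2\log N)$. This proves Theorem 2. ∎

### 3.4 Proof of Theorem 3

**The algorithm.** Buy all zero-cost edges, after which only sets separating $s$ and $t$ can be violated. The largest violation for a penalized pair $\{u,v\}$ is then at most $z$ if and only if the network has

- $K-z$ edge-disjoint paths from $\{s,u\}$ to $\{t,v\}$, and
- $K-z$ edge-disjoint paths from $\{s,v\}$ to $\{t,u\}$.

A condition whose two sets intersect is omitted. Each condition on its own is a minimum-cost flow problem.

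For pair $i$, let $C_i(z)$ be the sum of the two minimum costs. Choose $z_i\in\{0,\dots,K\}$ minimizing $C_i(z_i)+w_iz_i$, and buy the union of the corresponding flows over all $i$.

Let $x^*$ be an optimal solution, with largest violation $z_i^*$ for pair $i$. Then $C_i(z_i^*)\le2\,c\cdot x^*$. So our solution has value at most $2q\,c\cdot x^*+\sum_iw_iz_i^*$, which proves (a).

**The matching hardness.** A unique game is a bipartite graph on $Y\cup Z$, without isolated vertices, with a bijection $\sigma_e$ of a label set $\Sigma$ on every edge. A labeling $\kappa$ satisfies $e=(y,z)$ if $\sigma_e(\kappa(y))=\kappa(z)$. The conjecture states that for every $\eta>0$ there is a $\Sigma$ for which the following two cases are NP-hard to distinguish:

- some labeling satisfies at least a $1-\eta$ fraction of the edges;
- no labeling satisfies more than an $\eta$ fraction.

One may assume that all vertices of $Z$ have the same degree [13, 14].

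Let $Q=2q$. We use $Q$ provers, in the manner of Feige [7]. A *star* is a tuple $h=(e_1,\dots,e_Q)$ of edges with a common end in $Z$, with repetitions allowed. The number $m$ of stars is polynomial for fixed $Q$. Write $y(e)$ for the end of $e$ in $Y$.

Create vertex-disjoint paid arcs $p(h,\ell)$ for all stars $h$ and labels $\ell$. For $i\in[Q]$, $y\in Y$, and $\ell\in\Sigma$, let
$$P(i,y,\ell)=\{p(h,\sigma_{e_i}(\ell)) : h=(e_1,\dots,e_Q),\ y(e_i)=y\}.$$
For fixed $i$ these sets partition the paid arcs, because each $\sigma_e$ is a bijection.

Write $Y=\{y_1,\dots,y_k\}$. Request $i$ has junction vertices $s=o_{i,0},o_{i,1},\dots,o_{i,k}=d$. For each $j$ and $\ell$, add new free arcs to $B_i$ that string the arcs of $P(i,y_j,\ell)$ into a path from $o_{i,j-1}$ to $o_{i,j}$.

For fixed $i$ these paths are internally disjoint. So the $s$-$d$ paths in $B_i\cup P$ correspond exactly to labelings $\kappa_i:Y\to\Sigma$. The optimum is therefore
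$$\min_{\kappa_1,\dots,\kappa_Q}\ \sum_{h=(e_1,\dots,e_Q)}\bigl|\{\sigma_{e_i}(\kappa_i(y(e_i))):i\in[Q]\}\bigr|.\tag{2}$$

In the first case, use the good labeling for every $\kappa_i$. A star contributes at most one plus the number of indices $i$ with $e_i$ unsatisfied. Each $e_i$ of a random star is a uniformly random edge, so (2) is at most $(1+Q\eta)m$.

In the second case, fix any $\kappa_1,\dots,\kappa_Q$ and $i\ne i'$. Label each $z\in Z$ by $\sigma_e(\kappa_i(y(e)))$ for a random edge $e$ at $z$, and label $Y$ by $\kappa_{i'}$. The expected fraction of satisfied edges equals the probability that the $i$th and $i'$th labels of a random star agree. This probability is thus at most $\eta$. A star contributes at least $Q$ minus its number of agreeing pairs, so (2) is at least $(Q-Q^2\eta)m$.

The ratio of the two bounds tends to $Q=2q$ as $\eta\to0$. Lemma 1 now gives (b).

**Many pairs.** Dodis and Khanna [6] prove the hardness stated in (c) for directed Steiner forest with polynomially bounded integer costs. Given such an instance with pairs $(s_i,t_i)$, subdivide the arcs of positive cost into paid arcs. Add vertices $s$ and $d$, and let $B_i$ consist of the zero-cost arcs together with $(s,s_i)$ and $(t_i,d)$. Repeat a request if necessary to make their number even. This preserves the optimum, and Lemma 1 increases the size only polynomially. Part (c) follows. ∎

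## 4 Upper bounds

For the algorithms in this section, costs and penalties are integers of polynomial bit length. Each $\varphi_j$ is given by an oracle on explicitly listed families, and a pairwise $f$ is given by the numbers $r(s,t)$. Running times are polynomial in the input size and $K$.

**Theorem 4.** *Let the penalty satisfy properties 1–3, and let the bounds $a_e$ be arbitrary.*

*(a) If $f$ is uniform, there is a 2.55-approximation algorithm that respects the bounds.*

*(b) If $f$ is pairwise, one can find a solution of value at most $4.53\cdot\mathsf{OPT}$ that uses at most $2a_e$ copies of each edge $e$.*

*(c) For every $f$, $\mathsf{OPT}\le64n\cdot\mathsf{LP}$.*

### 4.1 A convex program

For $\nu\in[0,K]^{2^V}$ and $\alpha\in[0,1)$, let $\nu^\alpha(S)=\lceil\nu(S)-\alpha\rceil$, and define
$$\hat\pi(\nu)=\int_0^1\bar\pi(\nu^\alpha)\,d\alpha.$$
This function is monotone and agrees with $\bar\pi$ on integer vectors.

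Properties 1 and 3 make $\bar\pi$ an $L^\natural$-convex function in the sense of Murota [21]. The next lemma is the standard extension property of such functions, and we include a proof.

**Lemma 3.** *The value $\hat\pi(\nu)$ is the minimum of $\mathbb E[\bar\pi(\xi)]$ over random vectors $\xi\in\{0,\dots,K\}^{2^V}$ with mean $\nu$. In particular, $\hat\pi$ is convex.*

*Proof.* Take integer vectors $\xi,\xi'$ in this box and an integer $b\ge0$. Define, coordinatewise,
$$\zeta=\min(\xi,\xi'+b),\qquad\zeta'=\max(\xi-b,\xi').$$
These vectors lie in the box, and $\zeta+\zeta'=\xi+\xi'$.

Write $\mathcal A_j=\{S:\xi(S)\ge j\}$ and $\mathcal B_j=\{S:\xi'(S)\ge j\}$. For $1\le j\le K-b$, level $j+b$ of $\zeta$ is $\mathcal A_{j+b}\cap\mathcal B_j$, and level $j$ of $\zeta'$ is $\mathcal A_{j+b}\cup\mathcal B_j$. The other levels are unchanged. Property 3, or submodularity if $b=0$, gives
$$\bar\pi(\zeta)+\bar\pi(\zeta')\le\bar\pi(\xi)+\bar\pi(\xi').$$

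Among the minimizing distributions, choose one that minimizes the expectation of the quadratic form
$$\Psi(\xi)=\sum_S\xi(S)^2+\sum_{S,T}(\xi(S)-\xi(T))^2.$$
Let $\xi,\xi'$ be in its support. The vector $\zeta-\zeta'$ is obtained from $\xi-\xi'$ by applying $u\mapsto\min(u,2b-u)$ to every coordinate. This map fixes 0 and increases no distance. It strictly decreases the distance between points strictly on opposite sides of $b$.

Suppose that two such points occur among 0 and the coordinates of $\xi-\xi'$. Then $\Psi(\zeta-\zeta')<\Psi(\xi-\xi')$. By the parallelogram law, moving equal probability from $\xi,\xi'$ to $\zeta,\zeta'$ lowers the expectation of $\Psi$, a contradiction.

Taking $b=0$ shows that the support is a chain. Taking $b=1$ shows that its members differ by at most 1 in each coordinate. So $\xi$ can be written as a nonincreasing function of a uniform $\alpha\in[0,1)$, with each coordinate taking at most two consecutive values. Since its mean is $\nu$, it equals $\nu^\alpha$ almost surely. ∎

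It follows that $\Phi(x)=c\cdot x+\hat\pi(\nu_x)$ is convex. Let $(x,z)$ be feasible for (LP). Placing the unused mass of $z$ on the zero vector gives a distribution with mean at least $\nu_x$. By Lemma 3 and monotonicity,
$$\min_{0\le x\le a}\Phi(x)\le\mathsf{LP}\le\mathsf{OPT}.\tag{3}$$
The minimum is attained with every $x_e\le K$.

**Lemma 4.** *If every vertex pair separated by a member of $\mathcal A$ is separated by a member of $\mathcal B$, then $\varphi_j(\mathcal A)\le\varphi_j(\mathcal B)$.*

*Proof.* Each member of $\mathcal A$ is a union of cells of the partition generated by $\mathcal B$. It can therefore be obtained from $\mathcal B\cup\{\emptyset\}$ by unions and complements. By property 1 and submodularity, adding these sets one at a time never increases $\varphi_j$. Monotonicity finishes the proof. ∎

Lemma 4 lets us evaluate $\Phi$ when $f$ is pairwise. For each pair $u,v$, find a set $S_{uv}$ of largest violation among those separating $u$ and $v$. This takes at most two minimum cut computations for each pair $s,t$.

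For every $\theta\ge0$, the families $\{S:\nu_x(S)>\theta\}$ and $\{S_{uv}:\nu_x(S_{uv})>\theta\}$ separate the same pairs. So $\hat\pi(\nu_x)$ can be computed with $O(n^2K)$ oracle calls. The ellipsoid method, applied to the epigraph of $\Phi$, then minimizes $\Phi$ to any fixed additive error in polynomial time [8, Section 4.3].

### 4.2 Algorithm

We use Jain's theorem [11] in the following form. If a vector $y$ covers a pairwise requirement function and obeys given integer edge bounds, then one can find in polynomial time an integer vector that does the same and costs at most $2\,c\cdot y$.

Let $\lambda_y(u,v)$ be the value of a minimum $u$-$v$ cut under capacities $y$. Put $\gamma=1$ for uniform $f$ and $\gamma=2$ for pairwise $f$, and let $\beta=1-e^{-1/(2\gamma)}$.

> 1. Find $0\le x\le a$ minimizing $\Phi$ to within $10^{-3}$.
> 2. Choose $\alpha$ uniformly from $[0,\beta]$, and set $y_e=\min\{x_e/(1-\alpha),\,a_e\}$.
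> 3. Run Jain's algorithm with requirements $r'(u,v)=\min\{K,\lfloor\gamma\lambda_y(u,v)\rfloor\}$ and bounds $\gamma a_e$. Return its solution $\bar x$.

**Fig. 1.** The algorithm for uniform and pairwise requirements.

### 4.3 Proof of Theorem 4

The first lemma is the scaling argument of NSW, which they credit to Levi, Lodi, and Sviridenko [18]. It holds for every $f$ and every $\alpha\in[0,1)$.

**Lemma 5.** *For every $S$, $y(\delta(S))\ge f(S)-\nu_x^\alpha(S)$.*

*Proof.* The right side is an integer $k$ with $x(\delta(S))\ge k-\alpha$. The edges with $y_e=a_e$ contribute an integer $b$ to $y(\delta(S))$, and at most $b$ to $x(\delta(S))$. If $b<k$, the other edges contribute at least $(k-b-\alpha)/(1-\alpha)\ge k-b$ to $y(\delta(S))$. ∎

**Lemma 6.** *The solution $\bar x$ satisfies $\bar\pi(\nu_{\bar x})\le\bar\pi(\nu_x^\alpha)$.*

*Proof.* Fix $u,v$, and let $\tau=\nu_x^\alpha(S_{uv})$. This is the largest value of $\nu_x^\alpha$ on a set separating $u$ and $v$. By Lemma 4, applied at each level, it suffices to show that
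$$\bar x(\delta(S))\ge f(S)-\tau\quad\text{for every $S$ separating $u$ and $v$}.\tag{4}$$
By Lemma 5, $y$ satisfies these inequalities. If $f$ is uniform, they give $r'(u,v)\ge K-\tau$, and (4) follows.

Now let $f$ be pairwise. Let $S$ separate $u$ and $v$, and choose $s,t$ separated by $S$ with $f(S)=r(s,t)$. Put $k=r(s,t)-\tau$. Every set separating both pairs has $y$-value at least $k$.

Let $X$ be a minimum $s$-$t$ cut and $X'$ a minimum $u$-$v$ cut under $y$. One of $X$, $X'$, and the symmetric difference $X\triangle X'$ separates both pairs. Since $\delta(X\triangle X')\subseteq\delta(X)\cup\delta(X')$, we get
$$\lambda_y(s,t)+\lambda_y(u,v)\ge k.$$
Hence $r'(s,t)\ge k$ or $r'(u,v)\ge k$. As $S$ separates both pairs, $\bar x(\delta(S))\ge k$. ∎

**The performance guarantee.** The vector $\gamma y$ is feasible in step 3, so $c\cdot\bar x\le\frac{2\gamma}{1-\alpha}\,c\cdot x$. We average over $\alpha$, as in the random threshold method of Goemans (see [22]). By Lemma 6, the expected value of $\bar x$ is at most
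$$\frac1\beta\int_0^\beta\Bigl(\frac{2\gamma}{1-\alpha}\,c\cdot x+\bar\pi(\nu_x^\alpha)\Bigr)d\alpha\ \le\ \frac{c\cdot x+\hat\pi(\nu_x)}{\beta}\ \le\ \frac{\mathsf{OPT}+10^{-3}}{\beta}.$$

The term $\bar\pi(\nu_x^\alpha)$ is right-continuous in $\alpha$, and changes only at the fractional parts of the numbers $\nu_x(S_{uv})$. So the integrand is minimized at 0 or at one of these $O(n^2)$ points. Trying all of them makes the algorithm deterministic.

We have $1/\beta<2.542$ for $\gamma=1$ and $1/\beta<4.521$ for $\gamma=2$. This gives (a) and (b) when $\mathsf{OPT}\ge1$. When $\mathsf{OPT}=0$, the value returned is an integer below 1, and so it is 0.

**The gap for arbitrary requirements.** Let $x$ minimize $\Phi$, and take $\alpha=1/2$. By Lemma 5, $y$ covers the integer function $h=f-\nu_x^{1/2}$. Also $c\cdot y\le2\,c\cdot x$ and $\bar\pi(\nu_x^{1/2})\le2\hat\pi(\nu_x)$.

For each edge, buy $\lfloor y_e\rfloor$ copies. Independently, buy one more copy with probability $\min\{1,16n(y_e-\lfloor y_e\rfloor)\}$. This respects the bounds, and its expected cost is at most $16n\,c\cdot y$.

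Suppose the copies bought with certainty leave a set $S$ short of $h(S)$ by $k\ge1$. The number of random copies crossing $S$ then has mean at least $16nk$. By the Chernoff bound, it is below $k$ with probability at most $e^{-2n}$.

Since $2^ne^{-2n}<1/2$, Markov's inequality gives an outcome that covers $h$ and costs at most $32n\,c\cdot y$. Its total value is at most $64n\,c\cdot x+2\hat\pi(\nu_x)$. Together with (3), this proves (c). ∎

## 5 Conclusions

The question of NSW on edge bounds has a positive answer for uniform requirements, with a constant in place of $\log K$. It has a negative answer once a single pair has a larger requirement than the others, unless NP has quasi-polynomial algorithms. The following problems remain open.

- For pairwise requirements with edge bounds, the worst integrality gap lies between $\Omega(n/\log n)$ and $O(n)$. Which is correct?
- For the same instances, is the gap bounded by a function of $K$ alone? By Theorem 2, such a function cannot be $o(\sqrt{K/\log K})$.
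- Does a constant factor remain possible for pairwise requirements if $a_e+1$ copies are allowed in place of $2a_e$?
- Our lower bounds do not apply to uniform requirements or to NSW's first problem. There the gap is at least $9/4$ and at most $1/(1-e^{-1/2})$, and we do not determine it.

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. 2-approximation for prize-collecting Steiner forest. In *SODA*, 2024.

[2] M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *STOC*, 1987.

[3] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Math. Programming*, 59:413–420, 1993.

[4] J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta. Approximating rooted Steiner networks. *ACM Trans. Algorithms*, 11(2), 2014.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

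[6] Y. Dodis and S. Khanna. Designing networks with bounded pairwise distance. In *STOC*, 1999.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] M. Hajiaghayi and K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. In *SODA*, 2006.

[10] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. Prize-collecting Steiner network problems. *ACM Trans. Algorithms*, 9(1), 2012.

[11] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[12] N. Kakimura, P. Madarasi, J. Matuschke, and K. Varga. Simultaneous network design with restricted link usage. arXiv:2507.09426, 2025.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

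[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.*, 74(3):335–349, 2008.

[15] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, and J. Vygen. On the integrality gap of the prize-collecting Steiner forest LP. In *APPROX*, 2017. arXiv:1706.06565.

[16] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 33(3):704–720, 2004.

[17] N. Kumar, JJ Nan, and C. Swamy. Tight guarantees for cut-relative survivable network design via a decomposition technique. arXiv:2507.04473, 2025.

[18] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the multi-item capacitated lot-sizing problem via flow-cover inequalities. In *IPCO*, 2007.

[19] C. Liao, Q. Chen, B. Laekhanukit, and Y. Zhang. Almost tight approximation hardness for single-source directed k-edge-connectivity. In *ICALP*, 2022. arXiv:2202.13088.

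[20] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.

[21] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[22] C. Nagarajan, Y. Sharma, and D. P. Williamson. Approximation algorithms for prize-collecting network design problems with general connectivity requirements. In *WAOA*, 2008.

[23] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[24] J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Math. Programming Study*, 13:8–16, 1980.

[25] Y. Sharma, C. Swamy, and D. P. Williamson. Approximation algorithms for prize collecting forest problems with submodular penalty functions. In *SODA*, 2007.
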